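# A Pass–Arithmetic Trade-off for Condition-Number-Free Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching methods solve a tall $n\times d$ least-squares problem to relative error $\varepsilon$ with about $\log(1/\varepsilon)/\log n$ passes over the data, whatever its condition number. The normal equations need one pass, but require a matrix product. We prove that, with sublinear memory, nothing lies between these two strategies.

Our result covers all randomized algorithms that use the four arithmetic operations and comparisons, access the rows in blocks, and have a cost independent of the condition number. Such an algorithm must make at least $\log(1/\varepsilon)/(60\log n)-1$ passes, or carry a total of $\Omega(nd)$ numbers between blocks, or perform $\Omega(R(n,d))$ operations. Here $R(n,d)$ is the border rank of multiplying a $d\times n$ matrix by an $n\times d$ matrix. No oracle or linear span assumption is made.

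In particular, streaming algorithms of this kind with at most $n\sqrt d$ registers need time $\Omega(\min\{nd\log(1/\varepsilon)/\log n,\,R(n,d)\})$. The first term matches the iteration cost of Lacotte and Pilanci for highly overdetermined problems. The proof rests on a lifting theorem: on suitably ill-conditioned inputs, an algorithm that avoids matrix multiplication leaves the data exactly Gaussian on an affine subspace of small codimension.

## 1 Least-Squares, Passes and Gram Matrices

Let $A\in\mathbb R^{n\times d}$ have full column rank, let $b\in\mathbb R^n$, and set

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\|Ax-b\|^2 .$$

We are interested in the cost of finding a vector $\hat x$ such that

$$\|A(\hat x-x^*)\|^2\le\varepsilon\|b\|^2. \tag{1}$$

Both usual criteria, $\|A(\hat x-x^*)\|^2\le\varepsilon\|Ax^*\|^2$ and $\|A\hat x-b\|^2\le(1+\varepsilon)\|Ax^*-b\|^2$, imply (1). Our lower bounds therefore apply to both.

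A direct method accumulates $A^\top A$ and $A^\top b$ in one pass and returns $x^*$. Its cost is that of a rectangular matrix product. A sketching method [27, 25] avoids this product. It builds an approximation $H$ of $A^\top A$ from a random sketch and runs an iteration such as

$$x_{i+1}=x_i-H^{-1}A^\top(Ax_i-b), \tag{2}$$

at the price of one pass per step. Lacotte and Pilanci [21] observed that the sketch size should grow with $n$. Their choice reduces the cost of the iterations to

$$O\!\left(nd\,\frac{\log(1/\varepsilon)}{\log(n/d^2)}\right). \tag{3}$$

Can a different algorithm improve on (3) without paying for the matrix product? Such an algorithm might refresh its sketches, exploit fast products with thin matrices, or maintain nonlinear summaries of the data. Arguments about information alone cannot exclude it, because $O(d^2)$ numbers collected in one pass already determine $x^*$. A lower bound has to account for passes and arithmetic together. We prove such a bound.

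### 1.1 Block algorithms

Split the rows of $(A,b)$ into $N\ge2$ consecutive blocks of $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ rows.

A deterministic *block algorithm* is a finite computation tree. Each node performs one of $+,-,\times,\div$ on real numbers, or branches on the sign of a value. Division by zero counts as failure. Each path is divided into *visits*, and each visit is to one block, whose choice may depend on earlier branchings.

During a visit to block $j$, the algorithm may use:

- real constants and the entries of block $j$;
- values computed during this or any earlier visit to block $j$;
- values that have been *posted*.

Each visit ends by posting one or more values. The output consists of $d$ values available in the last visit. The outcomes of all comparisons are remembered for free.

A randomized block algorithm is a random tree. It has *cost* $(L,W,p)$ if every path of every tree contains at most $L$ operations and comparisons, at most $W$ posted values, and at most $pN$ visits. Thus $p$ is the effective number of passes. The algorithm is *$\varepsilon$-accurate* if (1) holds with probability at least $2/3$ for every $A$ of full column rank and every $b$. In particular, its cost does not depend on the condition number.

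Two special cases are of interest.

**Streaming algorithms.** An algorithm that makes $p\ge1$ sequential passes with $s$ real registers is a block algorithm with $N=2$ and $W=2ps$. We define its *time* to be $L+p\,nd$, since a pass reads the data.

**Distributed algorithms.** Suppose $N$ machines, each with unlimited local memory, communicate for $p$ rounds. Then $L$ is their total work and $W$ is the number of values they broadcast.

### 1.2 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms. Spaces of matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$. The *standard Gaussian law on an affine subspace* $F$ has density proportional to $e^{-\|x\|^2/2}$ on $F$. The letter $c$ denotes a positive constant that may change between statements.

Let $\langle a_1,a_2,a_3\rangle$ be the tensor of multiplying an $a_1\times a_2$ matrix by an $a_2\times a_3$ matrix. The border rank of a tensor is the least $r$ such that it is a limit of complex tensors of rank at most $r$. We denote by $R(n,d)$ the border rank of $\langle n,d,d\rangle$, which equals that of $\langle d,n,d\rangle$, and by $\omega$ the exponent of matrix multiplication. We use the standard bounds [8, Chapter 15]

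$$(nd^2)^{\omega/3}\le R(n,d)\le O(nd^{3/2})\qquad(n\ge d), \tag{4}$$

the second of which follows from $\omega<5/2$.

## 2 Prior Work and Our Contributions

Lacotte and Pilanci [21, 22] identify optimal methods among those whose iterates lie in the span of sketch-preconditioned gradients. Lower bounds without a span assumption are known when the matrix is accessed through matrix-vector products [7, 14, 28]. Kacham and Woodruff [19] prove trade-offs between rounds and general linear measurements for matrix recovery. Arjevani and Shamir [3] bound the number of rounds in distributed optimization under a restriction on the local updates. These models limit what may be computed from the data, so they cannot compare iterating with forming $A^\top A$.

Lower bounds on space and communication [11, 30] allow arbitrary computation. For least squares they necessarily stop at about $d^2$ words, which is no more than the memory of a sketching method.

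On the side of arithmetic, Bürgisser, Karpinski and Lickteig [9] show that several exact problems of linear algebra are as hard as matrix multiplication. Andrews [2] proves this for every nonzero polynomial vanishing on low-rank matrices. Bafna and Vyas [4] obtain hardness of approximate linear systems under a conjecture on computing the rank, and Jiang, Peng and Weinstein [18] prove conditional bounds for dynamic regression. These results do not give a cost growing like $\log(1/\varepsilon)$.

Several ingredients of our proof are classical. Differentiating a circuit at constant overhead is due to Baur and Strassen [5], and our degeneration to matrix multiplication near low-rank matrices was inspired by [2]. The linearity of the fibers of a degenerate gradient map goes back to Gordan and Noether [16]; see also [17]. Abelson [1] introduced differential methods for real-valued communication. Our induction over passes resembles pointer chasing [23], and it uses a sublevel estimate in the spirit of Kane [20]. Transferring query bounds to a stronger model by masking the input is the strategy of lifting theorems [26].

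### 2.1 Our contributions

1. We prove a trade-off between passes, posted values and arithmetic for all $\varepsilon$-accurate block algorithms whose blocks have at least $20d$ rows (Theorem 1). To our knowledge, it is the first lower bound on the number of passes for least squares that grows with the precision while permitting nonlinear computation on the entries and memory far above $d^2$.

2. We prove a lifting theorem (Theorem 2). On a family of masked inputs, a block algorithm with few operations and few posted values can be simulated by revealing affine subspaces, one block at a time, with exactly Gaussian conditional laws. There is no restriction on the degree of the functions computed.

3. We show that such a process gains at most a polynomial factor in accuracy per pass (Theorem 3).

4. We deduce that $\Theta(nd(1+\log(1/\varepsilon)/\log n))$ is the optimal streaming time over a polynomial range of $\log(1/\varepsilon)$. This holds for $n=\lceil d^a\rceil$ with $a>\omega-1$ and polynomially sublinear memory, provided $R(n,d)$ is polynomially larger than $nd$ (Corollary 2). Such exponents $a$ exist unless $\omega=2$.

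## 3 Passes versus Arithmetic – a Lower Bound at Finite Precision

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $2\le N\le n/(20d)$ and $0<\varepsilon<1$. Every $\varepsilon$-accurate randomized block algorithm with cost $(L,W,p)$ satisfies at least one of*

$$L\ge c\,R(n,d),\qquad W\ge c\,nd,\qquad p\ge\frac{\log(1/\varepsilon)}{60\log n}-1 .$$

*Proof.* See Section 6.1. ∎

For distributed algorithms, the theorem bounds the number of rounds. For streaming algorithms, it bounds the time.

**Corollary 1.** *Let $d\ge d_0$ and $n\ge40d$. Every $\varepsilon$-accurate streaming algorithm with $s$ registers takes time at least*

$$c\,\min\left\{nd\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big),\ R(n,d),\ \frac{(nd)^2}{s}\right\}. \tag{5}$$

*If $s\le n\sqrt d$, the last term can be omitted.*

*Proof.* Apply Theorem 1 with $N=2$, $W=2ps$ and $p\ge1$. If $W\ge c\,nd$, then $p\,nd\ge c(nd)^2/(2s)$. The other two alternatives give the other two terms. The last assertion follows from (4). ∎

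When $n\ge d^{2+\gamma}$ for a fixed $\gamma>0$, we have $\log(n/d^2)\asymp\log n$. A streaming algorithm with $n\sqrt d$ registers can then improve on (3) by an unbounded factor only if its time is already $\Omega(R(n,d))$.

## 4 Masked Inputs – from Arithmetic to Gaussian Subspaces

In this section and its proofs, $n,d,N$ are as in Theorem 1. We set

$$k:=\lfloor d/2\rfloor,\qquad h:=\lfloor n/N\rfloor-k-2,\qquad n':=Nh .$$

For large $d_0$, we have $h\ge16k$, $n/2\le n'\le n$ and $Nk\le n/40$.

### 4.1 A family of ill-conditioned problems

Let $B\in\mathbb R^{k\times k}$. Let $U,E\in\mathbb R^{n'\times k}$ consist of blocks $U_j,E_j\in\mathbb R^{h\times k}$. For $t>0$, put

$$C:=UB+tE,\qquad
A_t:=\begin{bmatrix}I_k&B\\0&t^2e_1^\top\\tU&tC\end{bmatrix},\qquad
b:=\begin{bmatrix}0\\1\\0\end{bmatrix}. \tag{6}$$

The rows $(tU_j,tC_j)$ are placed in block $j$, and the first $k+1$ rows in block 1. If $d$ is odd, one further row of block 1 imposes $x_d=0$; we omit this coordinate from the notation. All remaining rows are zero.

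Write $x=(x',x'')$ and change variables to $z=x'+Bx''$ and $y=t^2x''$. The objective becomes

$$\|z\|^2+(y_1-1)^2+\|tUz+Ey\|^2. \tag{7}$$

If $E$ has full column rank, the minimizer converges as $t\to0$ to $(0,y^*)$, where

$$y^*:=G^{-1}e_1,\qquad G:=e_1e_1^\top+\sum_{j=1}^NE_j^\top E_j .$$

The answer therefore depends on $E$, which the algorithm sees only behind the product $UB$. From now on, $B,U,E$ have independent standard Gaussian entries.

### 4.2 A lifting theorem

**Definition 1.** A *subspace process* with $V$ steps consists of a filtration $\mathcal G_0\subset\dots\subset\mathcal G_V$ and $\mathcal G_i$-measurable affine subspaces

$$\mathbb R^{n'\times k}=F_0\supset F_1\supset\dots\supset F_V,\qquad F_i=F_i^1\times\dots\times F_i^N,\quad F_i^j\subset\mathbb R^{h\times k},$$

with two properties.

- Given $\mathcal G_i$, the matrix $E$ has the standard Gaussian law on $F_i$.
- The subspaces $F_{i-1}$ and $F_i$ differ in at most one factor.

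Adaptive linear measurements of one block at a time produce such a process. The definition is more general, since the direction of a new factor may depend on the block itself.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Consider a deterministic block algorithm with $L<cR(n,d)$, $W<c\,nd$ and at most $V$ visits. There exist a subspace process with $V$ steps and a $\mathcal G_V$-measurable vector $\hat y$ such that, almost surely,*

$$\operatorname{codim}F_V\le\alpha n'k,$$

*and one of the following occurs on the inputs (6) as $t\downarrow0$: the algorithm divides by zero for all small $t$; or $\|t^2\hat x''\|\to\infty$; or $t^2\hat x''\to\hat y$.*

*Proof.* See Section 6.2. ∎

Two facts drive the proof. First, the leading terms in $t$ of inexpensive polynomials have Hessians of low rank with respect to $E$, since otherwise their derivatives would multiply matrices. Second, a polynomial whose Hessian has low rank is constant on large affine subspaces. The Jacobian arising when we condition on these subspaces is a polynomial without complex zeros, so it is constant along each of them.

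### 4.3 Convergence of subspace processes

**Theorem 3.** *Consider a subspace process with $V\le pN$ steps, where $V<n^2$, such that $\operatorname{codim}F_V\le10^{-4}n'k$ almost surely. Every $\mathcal G_V$-measurable vector $\hat y$ satisfies*

$$\mathbb P\left[\,G\succeq I\ \text{ and }\ \|\hat y-y^*\|>n^{-30p-22}\,\right]\ge0.9 .$$

*Proof.* See Section 6.3. ∎

## 5 Optimal Computational Complexity

### 5.1 A matching algorithm

The first term of (5) is attained by combining the large sketches of [21] with known techniques for leverage-score sampling [15, 10]. We claim no novelty for this algorithm. We include it to verify that it belongs to our model. Let $a_i^\top$ denote the rows of $A$.

> **Algorithm 1: Fixed Sketch of Polynomial Size.**
>
> **Input:** $A$, $b$, an exponent $\delta>0$, integers $q$ and $T$.
>
> 1. In one pass, form $SA$ for a sparse embedding $S$ with $O(d^{1+\delta}\log d)$ rows and $O(1/\delta)$ nonzero entries per column.
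> 2. Set $H_0=(SA)^\top SA$ and $Z=H_0^{-1}(SA)^\top\Gamma$, where $\Gamma$ is standard Gaussian with $q$ columns.
> 3. In a second pass, keep row $i$ independently with probability $\pi_i=\min\{1,2d^{4\delta}\|Z^\top a_i\|^2\}$.
> 4. Form $H=\sum_{i\text{ kept}}a_ia_i^\top/\pi_i$ and its inverse.
> 5. Run $T$ steps of (2) from $x_0=0$, and return $x_T$.

**Lemma 1.** *Fix $a>\omega-1$ and $0<\delta\le(a+1-\omega)/5$. Let $n=\lceil d^a\rceil$ with $d$ large. For suitable $q$ and $T$, Algorithm 1 gives an $\varepsilon$-accurate streaming algorithm with $O(d^{2+4\delta})$ registers and time $O(nd(1+\log(1/\varepsilon)/\log n))$.*

*Proof.* See Section 7.1. ∎

**Corollary 2.** *Fix $a>\omega-1$ and $0<\gamma<\frac{a-1}{a+1}$, and let $n=\lceil d^a\rceil$. Assume that $R(n,d)\ge(nd)^{1+\gamma}$ for all large $d$. Then, for $\log(1/\varepsilon)\le(nd)^\gamma$, the least time of an $\varepsilon$-accurate streaming algorithm with $(nd)^{1-\gamma}$ registers is*

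$$\Theta\left(nd\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)\right).$$

*If $\omega>2$, the assumption holds, with $\gamma$ small enough, for every $a$ in the nonempty interval $\omega-1<a<\frac{2\omega-3}{3-\omega}$.*

*Proof.* In this range the first term of (5) is the smallest, up to a constant. Since $(a+1)(1-\gamma)>2$, Lemma 1 with a small $\delta$ fits in the available memory.

By (4), the assumption holds for small $\gamma$ when $(a+2)\omega/3>a+1$. This is equivalent to $a<\frac{2\omega-3}{3-\omega}$, and that bound exceeds $\omega-1$ exactly when $\omega>2$. ∎

The bound $\omega\le9/4$ is the subject of [24], and [31] reports a matching lower bound. We have not checked the latter and use neither. It would make Corollary 2 unconditional for $5/4<a<2$.

### 5.2 Summary table

Table 1 shows a method corresponding to each alternative of Theorem 1.

**Table 1.** Orders of cost for $n=\lceil d^a\rceil$ with $a>\omega-1$, where $T=1+\log(1/\varepsilon)/\log n$.

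| Method | Passes | Registers | Operations |
|---|---|---|---|
| Normal equations | $1$ | $d^2$ | $nd^{\omega-1+o(1)}$ |
| Store the data, then iterate | $1$ | $nd$ | $ndT$ |
| Algorithm 1 | $T$ | $d^{2+4\delta}$ | $ndT$ |

Our results have four limitations.

- The bound is relative to $R(n,d)$. It exceeds the input size only to the extent that $R(n,d)$ does.
- The hard inputs have unbounded condition number. We prove nothing about algorithms whose cost depends on it, or about bit complexity.
- Square roots are not among the operations. The methods in Table 1 and preconditioned conjugate gradients do not need them.
- Access is by blocks. We do not bound the time of algorithms with unrestricted access to individual entries.

## 6 Proofs of Main Results

### 6.1 Passes versus Arithmetic – Proof of Theorem 1

Take $c\le1$ from Theorem 2 with $\alpha=10^{-4}$, and suppose that all three alternatives fail. Then $\varepsilon<n^{-60(p+1)}$. Each visit posts a value, so the number of visits is at most $V:=\lfloor\min\{pN,W\}\rfloor<n^2$.

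Fix one of the trees. Apply Theorem 2 and consider the event of Theorem 3. On this event, the quadratic part of (7) converges to $\operatorname{diag}(I,G)\succeq I$, and its minimizer converges to $(0,y^*)$. Hence either the algorithm divides by zero for all small $t$, or

$$\liminf_{t\downarrow0}\|A_t(\hat x-x^*)\|^2\ge n^{-60p-44}>\varepsilon=\varepsilon\|b\|^2 .$$

Thus, with probability at least $0.9$ over $(B,U,E)$, the tree fails for all small $t$.

Average over the trees. By Fatou's lemma, there is a deterministic $t>0$ at which the overall failure probability is at least $0.8$. Since $A_t$ has full column rank almost surely, some input of full column rank has failure probability at least $0.8$. This contradicts $\varepsilon$-accuracy. ∎

### 6.2 Lifting – Proof of Theorem 2

**Polynomials along a path.** Regard $t,B,U,C$ as variables. Represent each value on a path by a pair $(P,Q)$ of polynomials, its numerator and denominator. Use the ordinary rules for fractions, without cancellation. A sign test on this value is a sign test on $PQ$.

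For fixed $t$, all these polynomials are computed from $(B,U,C)$ by one division-free circuit with at most $3L$ multiplications, not counting linear operations. We call it the *circuit of the path*.

Let $\sigma$ be the list of numerators and denominators posted so far. It has at most $2W$ entries. Substitute $C=UB+tE$ and put $\xi_j=(U_j,E_j)$. Every polynomial used in a visit to block $j$ lies in

$$\mathbb R[t,B,\sigma,\xi_j], \tag{8}$$

where $\sigma$ is the list at the start of that visit.

For a nonzero polynomial $f(t,B,U,E)$, write

$$f=t^{v(f)}\big(\bar f+O(t)\big),\qquad 0\ne\bar f\in\mathbb R[B,U,E].$$

We call $\bar f$ its *leading form*. The tree is finite, so almost surely none of its leading forms vanishes at $(B,U,E)$. For all small $t$, the algorithm then follows a single path, determined by the signs of the leading forms. A test on the zero polynomial has a fixed outcome. A division by a value whose numerator is the zero polynomial ends the path in failure.

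**Refining a subspace.** Let $F\ni E$ be an affine subspace with direction space $\Lambda$, and let $q$ be a polynomial in $E$. To *reveal* $q$ is to replace $F$ by $F'=E+\Lambda'$, where

$$\Lambda':=\{Z\in\Lambda:\ Dq(E)[Z]=0\ \text{ and }\ D^2q(E)[Z,Z']=0\text{ for all }Z'\in\Lambda\}. \tag{9}$$

This operation is semialgebraic, and hence measurable. We need three lemmas, proved in Sections 7.2–7.4.

**Lemma 2 (Gaussian fibers).** *Let $F$ and $q$ be fixed, and let $E$ be standard Gaussian on $F$. Then $q$ is almost surely constant on $F'$. Given $F'$, the matrix $E$ is standard Gaussian on $F'$.*

**Lemma 3 (Locality).** *For each list $\sigma$ posted along a path, there are nonzero polynomials $g_1,\dots,g_\kappa\in\mathbb R[t,B,\sigma]$ with the following property. Fix $j$, and let $\xi'$ collect the variables $\xi_{j'}$ with $j'\ne j$. For every nonzero $f$ in (8), there are polynomials $\Delta\ne0$ and $c_1,\dots,c_\kappa$ in $(B,U,E)$ such that*

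$$\Delta\,\nabla_{\xi'}\bar f=\sum_{l=1}^\kappa c_l\,\nabla_{\xi'}\bar g_l. \tag{10}$$

**Lemma 4 (Codimension).** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds when $L<cR(n,d)$ and $W<c\,nd$. Fix a path with final list $\sigma$. Let $f_1,\dots,f_M$ be nonzero polynomials, each either computed by the circuit of the path or belonging to $\mathbb R[t,B,\sigma]$. At every point $(B,U,E)$, revealing $\bar f_1(B,U,\cdot),\dots,\bar f_M(B,U,\cdot)$ in turn, starting from the whole space, gives a subspace of codimension at most $\alpha n'k$.*

**Construction of the process.** Let $\mathcal G_0$ be generated by $(B,U)$. Follow the tree, revealing the leading forms of the following polynomials, as functions of $E$:

- at each test, the tested polynomial;
- at the end of each visit, the polynomials $g_l$ of Lemma 3 for the updated list $\sigma$;
- in the last visit, the numerators and denominators of the output.

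Zero polynomials are skipped. Let $F_i$ be the subspace after $i$ visits. Let $\mathcal G_i$ be generated by $(B,U)$ and all subspaces constructed so far. If the path ends early, keep the process constant afterwards.

Apply Lemma 2 conditionally at each revelation. By induction, the current node is determined by the history, and $E$ is conditionally standard Gaussian on the current subspace.

Next we check that a visit to block $j$ changes only factor $j$. By induction, the subspace $F$ at the start of the visit is a product. The forms $\bar g_l$ attached to the current list $\sigma$ are constant on $F$.

Every polynomial $f$ whose leading form is revealed during this visit lies in (8). This includes the new polynomials $g_l$ at its end. Let $Z$ be a direction of $F$ supported outside block $j$. By (10), the polynomial $\Delta\cdot D\bar f[Z]$ vanishes on $F$.

Only finitely many polynomials $\Delta$ occur for the tree, so almost surely none vanishes at $(B,U,E)$. Thus $\Delta$ is not identically zero on $F$, and $D\bar f[Z]=0$ throughout $F$. The restriction of $\bar f$ to $F$ therefore depends only on $E_j$. By (9), revealing it preserves the product form and leaves all other factors unchanged.

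We have constructed a subspace process, and Lemma 4 bounds its codimension.

Finally, a coordinate $t^2P/Q$ of $t^2\hat x''$ tends to zero, to infinity, or to $\bar P/\bar Q$. Which case occurs is determined by the leaf. The forms $\bar P$ and $\bar Q$ are constant on $F_V$, so a finite limit $\hat y$ is $\mathcal G_V$-measurable. If there is no finite limit, set $\hat y=0$. ∎

### 6.3 Convergence of Subspace Processes – Proof of Theorem 3

For a subspace $\Lambda\subset\mathbb R^{h\times k}$, let $P_\Lambda$ be the orthogonal projection onto it. To a pair $(\Lambda,E_j)$ associate the linear map

$$T(M):=P_\Lambda(E_jM)$$

on symmetric $k\times k$ matrices. We call the pair *regular* if $T$ has at most $k^2/16$ singular values below $1$, zeros included. Enlarging $\Lambda$ preserves regularity.

We call $y\in\mathbb R^k$ *$\zeta$-exposed* for the pair if there is a subspace $\mathcal W\subset\mathbb R^k$ of codimension at most $k/4$ such that

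$$\|T(uy^\top+yu^\top)\|_F\le\zeta\|u\|\qquad\text{for all }u\in\mathcal W .$$

This says that most components of $E_j^\top E_jy$ barely change when $E_j$ moves along $\Lambda$. The next three lemmas are proved in Sections 7.5–7.7.

**Lemma 5.** *For a regular pair and $\zeta>0$, there is a subspace $\mathcal B\subset\mathbb R^k$ of dimension at most $k/4$ such that every $\zeta$-exposed $y$ with $\|y\|\le1$ satisfies $\operatorname{dist}(y,\mathcal B)\le k\zeta$. It can be chosen as a measurable function of the pair.*

**Lemma 6.** *Call block $j$ good if $E_j^\top E_j\succeq(h/4)I$ and the direction space of $F_V^j$ forms a regular pair with $E_j$. Under the assumptions of Theorem 3, more than $N/2$ blocks are good with probability at least $0.94$.*

**Lemma 7.** *Suppose that, given a $\sigma$-field $\mathcal H$, the block $E_j$ is standard Gaussian on an $\mathcal H$-measurable affine subspace with direction $\Lambda$. Suppose that the other blocks and a subspace $\mathcal B\subset\mathbb R^k$ of dimension at most $k/4$ are $\mathcal H$-measurable. Then*

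$$\mathbb P\Big[\|G\|\le5n,\ \ y^*\text{ is not }\zeta\text{-exposed for }(\Lambda,E_j),\ \ \operatorname{dist}(y^*,\mathcal B)\le\eta\Big]\le10\,nhk^4\,\frac\eta\zeta .$$

We also use a bound from [13]. If $m\ge16k$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m/2,3\sqrt m/2]$ with probability at least $1-2e^{-m/32}$. In particular, except with probability $2e^{-n'/32}$,

$$I\preceq G\preceq5nI,\qquad\text{and hence}\qquad\frac1{5n}\le\|y^*\|\le1. \tag{11}$$

Group the steps into $r$ consecutive *rounds* of at most $\lfloor N/2\rfloor$ steps, with $r\le\min\{V,3p+1\}$. Let $\Lambda_i^j$ be the direction of factor $j$ after round $i$, and set

$$\zeta_i:=n^{-2-10i}.$$

Let $\mathcal B_i^j$ be the subspace of Lemma 5 for $(\Lambda_i^j,E_j)$ and $\zeta_i$. If the pair is not regular, set $\mathcal B_i^j=\{0\}$.

**Exceptional events.** For $1\le i\le r$ and $j\ne j'$, let $\mathcal E_{i,j,j'}$ be the event that

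$$\|G\|\le5n,\qquad y^*\text{ is not }\zeta_{i-1}\text{-exposed for }(\Lambda_i^{j'},E_{j'}),\qquad\operatorname{dist}(y^*,\mathcal B_i^j)\le k\zeta_i .$$

Condition on the history after round $i$ and on all blocks except $E_{j'}$. This determines $\mathcal B_i^j$. By the product form, $E_{j'}$ remains standard Gaussian on its factor. Lemma 7 gives

$$\mathbb P[\mathcal E_{i,j,j'}]\le10\,nhk^5\,n^{-10}.$$

For each $j'$, the same bound holds for the final event $\mathcal E_{j'}$ that

$$\|G\|\le5n,\qquad y^*\text{ is not }\zeta_r\text{-exposed for }(\Lambda_r^{j'},E_{j'}),\qquad\operatorname{dist}(y^*,\operatorname{span}\hat y)\le k\zeta_{r+1}.$$

We have $N^2hk^5=(Nh)(Nk)k^4\le n^6/40$ and $r+1\le n^2$. The union of all these events therefore has probability at most $1/n$.

For large $d_0$, it follows that with probability at least $0.9$ no exceptional event occurs, (11) holds, and more than half of the blocks are good. We work on this event.

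**Induction over rounds.** We claim that for every $i\le r$ and every good block $j$,

$$y^*\text{ is not }\zeta_i\text{-exposed for }(\Lambda_i^j,E_j). \tag{12}$$

For $i=0$, the projection is the identity. For every $u\ne0$,

$$\|E_j(uy^{*\top}+y^*u^\top)\|_F\ge\|u\|\,\|y^*\|>\zeta_0\|u\|,$$

which proves (12).

Assume (12) for $i-1$, and let $j$ be good. If factor $j$ is unchanged in round $i$, the claim persists because $\zeta_i<\zeta_{i-1}$. Otherwise, choose a good block $j'$ whose factor is unchanged. One exists because at most $N/2$ factors change, and necessarily $j'\ne j$.

The pair $(\Lambda_i^j,E_j)$ is regular. If $y^*$ were $\zeta_i$-exposed for it, Lemma 5 would give $\operatorname{dist}(y^*,\mathcal B_i^j)\le k\zeta_i$. Together with the induction hypothesis for $j'$, this would put us in $\mathcal E_{i,j,j'}$. Hence (12) holds for $i$.

Finally, take any good block $j'$. By (12) and the absence of $\mathcal E_{j'}$,

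$$\|\hat y-y^*\|>k\zeta_{r+1}\ge n^{-10r-12}\ge n^{-30p-22}.\qquad∎$$

## 7 Proofs of Technical Results

### 7.1 Proof of Lemma 1

By [12], a sparse embedding with the stated parameters satisfies $\frac12A^\top A\preceq H_0\preceq2A^\top A$ with probability at least $0.95$. Condition on such an $S$.

The variable $\|Z^\top a_i\|^2$ is $a_i^\top H_0^{-1}a_i$ times a $\chi^2_q$ variable, and $\mathbb P[\chi_q^2\le d^{-\delta}]\le d^{-\delta q/2}$. Take $q=\lceil2(a+1)/\delta\rceil$. By a union bound, with probability $1-o(1)$,

$$\pi_i\ge\min\{1,\ d^{3\delta}a_i^\top(A^\top A)^{-1}a_i\}\qquad\text{for all }i .$$

On this event, $(A^\top A)^{-1/2}H(A^\top A)^{-1/2}-I$ is a sum of independent centered matrices. Their norms and the norm of their total variance are at most $d^{-3\delta}$. By the matrix Bernstein inequality [29], the sum has norm at most $d^{-\delta}$, except with probability $2de^{-d^\delta/3}$.

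Each step of (2) then multiplies $\|A(x_i-x^*)\|$ by at most $2d^{-\delta}$. Thus $T=O(1+\log(1/\varepsilon)/\log n)$ steps suffice.

The expected number of kept rows is at most $4qd^{1+4\delta}$. Stop if twenty times this number is exceeded, which has probability at most $0.05$. The total failure probability is below $1/3$.

Fast matrix multiplication forms and inverts $H_0$ and $H$ in $O(d^{\omega+5\delta})=O(nd)$ operations, with $O(d^2)$ additional registers. Every pass takes $O(nd)$ operations, and the stored matrices occupy $O(d^{2+4\delta})$ registers. ∎

### 7.2 Proof of Lemma 2

Identify $F$ isometrically with $\mathbb R^D$ so that the law of $E$ is centered. Let $\rho$ be the maximal rank of the Hessian $\nabla^2q$. The set $\Omega$ where this rank is attained is open and has full measure.

**The fibers of the gradient are affine.** Near a point of $\Omega$, the map $\nabla q$ has constant rank. Its local image is a manifold whose tangent space at $\nabla q(x)$ is the range of $\nabla^2q(x)$. This range is therefore constant on each local level set of $\nabla q$.

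The Hessian is symmetric, so its kernel is also constant there. That kernel is the tangent space of the level set, which is consequently an open piece of an affine subspace. Since $\nabla q$ is polynomial, it is constant on all of $x+\ker\nabla^2q(x)$.

**The Jacobian is constant along each fiber.** Through a given point of $\Omega$, choose a small $\rho$-dimensional disc $\theta\mapsto a(\theta)$ transversal to the kernel. We may assume that $y(\theta):=\nabla q(a(\theta))$ is an injective immersion. Let the columns of $K(\theta)$ be a smooth orthonormal basis of $\ker\nabla^2q(a(\theta))$, and set

$$\Psi(\theta,w):=a(\theta)+K(\theta)w .$$

The identity $\nabla q(\Psi(\theta,w))=y(\theta)$ is polynomial in $w$, so it holds for all complex $w$. Differentiating it gives

$$\nabla^2q(\Psi)\,\partial_\theta\Psi=Dy(\theta),\qquad\nabla^2q(\Psi)\,K(\theta)=0. \tag{13}$$

Suppose that $\partial_\theta\Psi\,u+Ku'=0$ for complex vectors $u,u'$. By (13), $Dy(\theta)u=0$. Hence $u=0$, and then $u'=0$.

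Thus $\det[\partial_\theta\Psi,K]$ is a polynomial in $w$ with no complex zero. It must be a constant $J(\theta)\ne0$.

**The conditional law.** For real $w$, the map $\Psi$ is injective because $y$ is. By (13), its image is an open subset of $\Omega$ made up of whole fibers $x+\ker\nabla^2q(x)$. In these coordinates the Gaussian density is proportional to

$$|J(\theta)|\exp\big(-\|a(\theta)+K(\theta)w\|^2/2\big).$$

Given $\theta$, this is the standard Gaussian law on the fiber. Countably many such charts cover $\Omega$. Hence $E$ is conditionally standard Gaussian on $F'':=E+\ker\nabla^2q(E)$.

On $F''$, the polynomial $q$ is affine, and $F'$ is its level set through $E$. Conditioning a standard Gaussian on the value of an affine function gives the standard Gaussian on that level set. ∎

### 7.3 Proof of Lemma 3

Let $\mathbb K=\mathbb R(t,B)$, and equip $\mathbb F=\mathbb K(U,E)$ with the valuation $v$, the order of vanishing in $t$. For a subfield $\mathbb L$ containing $\mathbb K$, let $\bar{\mathbb L}\subset\mathbb R(B,U,E)$ be its residue field. For $\mathbb L\subset\mathbb L'$, we use the standard inequality

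$$\operatorname{trdeg}(\bar{\mathbb L}'/\bar{\mathbb L})\le\operatorname{trdeg}(\mathbb L'/\mathbb L). \tag{14}$$

To see it, take an algebraic relation over $\mathbb L$ among elements of valuation zero. Dividing by a coefficient of least valuation and setting $t=0$ gives a nontrivial relation among their residues.

We also use the Jacobian criterion: in characteristic zero, the transcendence degree of a list of rational functions is the generic rank of its Jacobian. All ranks in this proof are generic.

Let $\kappa=\operatorname{trdeg}(\mathbb K(\sigma)/\mathbb K)$. Both $\mathbb F/\mathbb K$ and $\bar{\mathbb F}/\mathbb R(B)$ have transcendence degree $2n'k$. Applying (14) to $\mathbb K(\sigma)\subset\mathbb F$ shows that the residue field of $\mathbb K(\sigma)$ has transcendence degree at least $\kappa$ over $\mathbb R(B)$.

This residue field is generated by leading forms of elements of $\mathbb R[t,B,\sigma]$. We can therefore choose $g_1,\dots,g_\kappa$ in this ring whose leading forms $\bar g=(\bar g_1,\dots,\bar g_\kappa)$ are algebraically independent over $\mathbb R(B)$.

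Now fix $j$, and write $\xi=\xi_j$. Put

$$\kappa_1=\operatorname{rank}\partial_\xi\sigma,\qquad\kappa_2=\operatorname{rank}\partial_{\xi'}\sigma .$$

By (8), the gradient of each posted polynomial is, modulo earlier gradients, supported entirely on $\xi$ or entirely on $\xi'$. The span of these gradients is thus the direct sum of its two projections. Hence $\kappa=\kappa_1+\kappa_2$.

Apply (14) to $\mathbb K(\xi)\subset\mathbb K(\xi,\sigma)$ and to $\mathbb K(\xi')\subset\mathbb K(\xi',\sigma)$. We obtain

$$\operatorname{rank}\partial_{\xi'}(\bar g,\bar f)\le\kappa_2,\qquad\operatorname{rank}\partial_\xi\bar g\le\kappa_1 .$$

On the other hand,

$$\operatorname{rank}\partial_\xi\bar g+\operatorname{rank}\partial_{\xi'}\bar g\ge\operatorname{rank}\partial_{(\xi,\xi')}\bar g=\kappa .$$

It follows that $\partial_{\xi'}\bar g$ has rank $\kappa_2$, and that adding $\bar f$ does not increase this rank. Thus $\nabla_{\xi'}\bar f$ is a combination of the $\nabla_{\xi'}\bar g_l$ with rational-function coefficients. Clearing denominators gives (10). ∎

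### 7.4 Proof of Lemma 4

Fix $(B,U,E)$ and put $q_i=\bar f_i(B,U,\cdot)$. Let $\Lambda_0\supset\dots\supset\Lambda_M$ be the successive direction spaces. Define

$$\rho_1:=\dim\operatorname{span}\{\nabla q_i(E)\},\qquad\rho_2:=\max_{\lambda\in\mathbb R^M}\operatorname{rank}\sum_i\lambda_iD^2q_i(E).$$

**Step 1: $\operatorname{codim}\Lambda_M\le\rho_1+\rho_2$.** Let $K_i$ be the radical of the form $Q_i=D^2q_i(E)$ on $\Lambda_{i-1}$. Let $\Gamma_i$ be a complement of $K_i$ in $\Lambda_{i-1}$. Then $\Lambda_i=K_i\cap\nabla q_i(E)^\perp$.

All earlier gradients vanish on $\Lambda_{i-1}$. The gradients for which $\Lambda_i\ne K_i$ are therefore linearly independent, and

$$\operatorname{codim}\Lambda_M\le\rho_1+\sum_i\dim\Gamma_i .$$

We show by backward induction that some combination of $Q_i,\dots,Q_M$ is nondegenerate on $\Gamma_i\oplus\dots\oplus\Gamma_M$. Suppose that $Q'$ is such a combination for $i+1$. On the larger space, $Q_i$ is nondegenerate on $\Gamma_i$ and has the remaining summands in its radical. Hence

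$$\det(Q_i+\lambda Q')=\lambda^{\sum_{l>i}\dim\Gamma_l}\big(c_0+O(\lambda)\big),\qquad c_0\ne0 .$$

A small nonzero $\lambda$ completes the induction. Thus $\sum_i\dim\Gamma_i\le\rho_2$.

**Step 2: derivatives of a circuit have low tensor rank.** Let $u_gv_g$, for $g\le3L$, be the products in the circuit. Consider derivatives at one point in three independent directions. Inputs have zero second derivatives. By the product rule and induction, every mixed derivative $\partial_1\partial_2$ of a polynomial in the circuit lies in the span of the $6L$ rank-one bilinear forms

$$\partial_1u_g\,\partial_2v_g,\qquad\partial_1v_g\,\partial_2u_g. \tag{15}$$

The same holds for the other two pairs of directions.

Let $\mathcal S$ be the linear space spanned by products of one of these forms with an arbitrary linear form in the remaining direction. Every member of $\mathcal S$ has tensor rank at most $18L$. By the product rule and induction again, $\mathcal S$ contains the third mixed derivative of every polynomial in the circuit.

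**Step 3: removing the mask.** Fix $t>0$. Take directions $X,Z\in\mathbb R^{n'\times k}$ and $Y\in\mathbb R^{k\times k}$, and evaluate the circuit at

$$B'=B+\sqrt t\,Y,\qquad U'=U+\sqrt t\,X,\qquad C'=UB+\sqrt t\,(XB+UY)+t(E+Z).$$

This substitution is affine in $(X,Y,Z)$, and

$$(C'-U'B')/t=E+Z-XY .$$

Let $\varphi_{i,t}(X,Y,Z)$ be the resulting value of $t^{-v(f_i)}f_i$. As $t\to0$, its coefficients converge to those of $q_i(E+Z-XY)$. At the origin, therefore,

$$\partial_X\partial_Y\varphi_{i,t}\to-\langle\nabla q_i(E),XY\rangle,\qquad\partial_X\partial_Y\partial_Z\varphi_{i,t}\to-Q_i[Z,XY]. \tag{16}$$

Choose subspaces $\mathcal X_t,\mathcal Z_t$ of codimension $2W$ on which $\partial_X\sigma=0$ and $\partial_Z\sigma=0$, respectively. Restrict $X$ and $Z$ to them. If $f_i=\Phi(t,B,\sigma)$, the chain rule gives

$$\partial_X\partial_Yf_i=D_\sigma\Phi[\partial_X\partial_Y\sigma],$$

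$$\partial_X\partial_Y\partial_Zf_i=D_\sigma\Phi[\partial_X\partial_Y\partial_Z\sigma]+D^2\Phi\big[\partial_Y(B',\sigma),\,(0,\partial_X\partial_Z\sigma)\big].$$

Consequently, whatever the complexity of $\Phi$, the restricted second derivative lies in the span of (15), and the restricted third derivative lies in the restriction of $\mathcal S$. The same holds when $f_i$ is computed by the circuit.

Pass to a sequence $t\to0$ along which $\mathcal X_t\to\mathcal X$ and $\mathcal Z_t\to\mathcal Z$. By (16), each of the tensors

$$(\lambda,X,Y)\mapsto\Big\langle\sum_i\lambda_i\nabla q_i(E),XY\Big\rangle,\qquad(Z,X,Y)\mapsto\sum_i\lambda_iQ_i[Z,XY]$$

has border rank at most $18L$ when $X\in\mathcal X$ and $Z\in\mathcal Z$. In the second tensor, $\lambda$ is fixed and attains $\rho_2$.

It follows that there is a subspace $\mathcal V\subset\mathbb R^{n'\times k}$ with $\dim\mathcal V\ge\max\{\rho_1,\rho_2\}-2W$ such that

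$$\operatorname{tr}(V^\top XY)\ \text{ on }\ \mathcal V\times\mathcal X\times\mathbb R^{k\times k}\ \text{ has border rank at most }18L. \tag{17}$$

**Step 4: extracting a matrix product.** Suppose that $\operatorname{codim}\Lambda_M>\alpha n'k$, and put $\theta=2\alpha/5$. For small enough $c$, we have $2W\le\alpha n'k/10$. Step 1 then gives

$$\dim\mathcal V\ge\theta n'k,\qquad\operatorname{codim}\mathcal X\le\theta n'k/4 .$$

Complexify. The pairs of subspaces of these dimensions that satisfy (17) form a nonempty Zariski-closed subset of a product of Grassmannians. This set is invariant under

$$(\mathcal V,\mathcal X)\mapsto(D^{-1}\mathcal VT_1,\ D\mathcal XT_2),$$

where $D$ is invertible diagonal and $T_1,T_2$ are invertible upper triangular. Indeed, $D$ cancels in the trace, and $T_1,T_2$ are absorbed into $Y$.

Borel's fixed point theorem [6, Theorem 10.4] states that a connected solvable algebraic group acting on a nonempty complete variety has a fixed point. We may therefore take $(\mathcal V,\mathcal X)$ to be fixed. Invariance under $D$ makes each subspace a direct sum over rows. Invariance under $T_1,T_2$ then shows that, in row $i$, the space $\mathcal V$ consists of the last $v_i$ coordinates and $\mathcal X$ of the last $u_i$ coordinates.

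At most $\theta n'/2$ rows have $u_i<k/2$, and they contribute at most $\theta n'k/2$ to $\dim\mathcal V$. The rows with $v_i<\theta k/4$ contribute at most $\theta n'k/4$. Hence at least $\theta n'/4$ rows satisfy both $u_i\ge k/2$ and $v_i\ge\theta k/4$.

Restricting (17) to these rows and the corresponding columns gives the tensor

$$\big\langle\lceil\theta n'/4\rceil,\ \lceil k/2\rceil,\ \lceil\theta k/4\rceil\big\rangle .$$

By block multiplication, $\langle n,d,d\rangle$ is a sum of $O(\theta^{-2})$ restrictions of this tensor. Thus $R(n,d)=O(\theta^{-2}L)$, which contradicts $L<cR(n,d)$ for small enough $c$. ∎

### 7.5 Proof of Lemma 5

The set of $\zeta$-exposed vectors in the unit ball is compact. Among families $y_1,\dots,y_m$ in this set with $0\le m\le k$, maximize

$$\operatorname{vol}(y_1,\dots,y_m)/(k\zeta)^m,$$

where the empty family has value $1$. Let $\mathcal B$ be the span of a maximizing family.

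Adding a vector cannot increase the ratio, so every vector in the set is within $k\zeta$ of $\mathcal B$. Removing one cannot increase it either, so each $y_l$ is at distance at least $k\zeta$ from the span of the others.

Suppose that $m>k/4$. Keep exactly $m=\lfloor k/4\rfloor+1$ of the vectors. Their dual basis $y_l^\vee$, taken within their span, satisfies $\|y_l^\vee\|\le1/(k\zeta)$.

Let $\mathcal W_l$ witness that $y_l$ is exposed, and intersect it with $\{y_1,\dots,y_m\}^\perp$. The intersection has dimension at least $k/2-1\ge k/4$. For $u_l$ in these intersections, put

$$M=\sum_{l=1}^m(u_ly_l^\top+y_lu_l^\top).$$

Then $My_l^\vee=u_l$. These matrices therefore form a space of dimension greater than $k^2/16$. For every nonzero $M$ in this space,

$$\|T(M)\|_F\le\zeta\sum_l\|u_l\|\le\frac mk\|M\|_F<\|M\|_F .$$

This contradicts regularity, so $\dim\mathcal B\le k/4$.

The property required of $\mathcal B$ is semialgebraic in $(\Lambda,E_j,\mathcal B)$. It thus admits a semialgebraic selection, which is measurable. ∎

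### 7.6 Proof of Lemma 6

Let $(M_a)$ be an orthonormal basis of the symmetric $k\times k$ matrices, so that $\sum_aM_a^2=\frac{k+1}2I$. Let $R_a$ be the self-adjoint operator $Z\mapsto ZM_a$ on $\mathbb R^{h\times k}$.

Fix $j$. Let $P$ project onto the direction space of $F_V^j$, and put $P^\perp=I-P$ and $\kappa_j=\operatorname{tr}P^\perp$. Given $\mathcal G_V$, the block $E_j$ has covariance $P$. Therefore

$$\mathbb E\big[\|PR_aE_j\|_F^2\mid\mathcal G_V\big]\ge\operatorname{tr}(PR_aPR_a)\ge\operatorname{tr}R_a^2-2\operatorname{tr}(P^\perp R_a^2).$$

Unconditionally, $\mathbb E\|R_aE_j\|_F^2=\operatorname{tr}R_a^2$. Subtracting and summing over $a$, we obtain

$$\mathbb E D_j\le(k+1)\,\mathbb E\kappa_j,\qquad\text{where }D_j:=\sum_a\|P^\perp(E_jM_a)\|_F^2 .$$

The quantity $D_j$ does not depend on the choice of basis.

Suppose that $E_j^\top E_j\succeq(h/4)I$ but block $j$ is not good. Then more than $k^2/16$ orthonormal symmetric matrices $M$ satisfy $\|P(E_jM)\|_F<1$. Each contributes at least $h/4-1\ge h/8$ to $D_j$. Hence $D_j\ge hk^2/128$.

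Since $\sum_j\kappa_j\le10^{-4}Nhk$, the expected number of blocks that are not good is at most

$$N\big(2e^{-h/32}+256\cdot10^{-4}\big)\le0.03N$$

for large $d_0$. By Markov's inequality, this number reaches $N/2$ with probability at most $0.06$. ∎

### 7.7 Proof of Lemma 7

Condition on $\mathcal H$. Use orthonormal coordinates on the affine subspace of $E_j$, which has dimension at most $hk$.

For $w\in\mathbb R^k$, put $f_w=\langle w,y^*\rangle$. By Cramer's rule, $f_w$ is a ratio of polynomials of degree at most $2k$. Moving $E_j$ in a direction $Z\in\Lambda$ changes $G$ to first order by $Z^\top E_j+E_j^\top Z$. Hence

$$\nabla f_w=-T(uy^{*\top}+y^*u^\top),\qquad u=G^{-1}w .$$

Suppose that the event in the lemma occurs. The subspace $G^{-1}\mathcal B^\perp$ has codimension at most $k/4$, and $y^*$ is not $\zeta$-exposed. Thus some unit vector $w\in\mathcal B^\perp$ satisfies

$$\|\nabla f_w\|>\zeta\|G^{-1}w\|\ge\frac\zeta{5n}.$$

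Fix an $\mathcal H$-measurable orthonormal basis of $\mathcal B^\perp$. For at least one of its vectors $w$, we then have

$$|f_w|\le\eta\qquad\text{and}\qquad\|\nabla f_w\|\ge\frac\zeta{5nk}. \tag{18}$$

We bound the probability of (18) for a fixed $w$. On almost every line parallel to coordinate $l$, the function $f_w$ is either constant or takes each value at most $2k$ times. Along such a line,

$$\int\mathbf 1_{\{|f_w|\le\eta\}}\,|\partial_lf_w|\le4k\eta .$$

The one-dimensional Gaussian density is at most $1/2$. Integrating over the other coordinates and summing over $l$ gives

$$\mathbb E\big[\mathbf 1_{\{|f_w|\le\eta\}}\|\nabla f_w\|\ \big|\ \mathcal H\big]\le2hk^2\eta .$$

By Markov's inequality, (18) has probability at most $10\,nhk^3\eta/\zeta$. A union bound over at most $k$ basis vectors proves the lemma. ∎
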